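# Universal Representations Across All Rates: Every Finite-Variance Source Is Successively Refinable to Within 3 dB in MSE

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Qian, Chen & Khisti [1] call a representation universal if one encoder can serve many distortion and perception constraints. For general sources, their guarantee across rates, like the classical one of Lastras & Berger, gives up a number of bits proportional to the dimension. We prove guarantees that give up no rate and do not involve the dimension. Consider MSE distortion and any finite-variance source in $\mathbb R^m$, with distortion-rate function $D(R)$. We construct one nested family of representations such that, for every $R$, the member of rate $R$ can be decoded with distortion at most $\frac{29}{15}D(R)$, or with perfect perceptual quality and distortion at most $3D(R)$. Rate is measured by mutual information, and any finite set of these rates is asymptotically achievable by a layered code with shared randomness. For two stages under MSE alone, we determine the worst case exactly. Factors $1+\epsilon_1$ at the first stage and $1+\epsilon_2$ at the second are always attainable if and only if $\epsilon_1+2\sqrt{\epsilon_1\epsilon_2}\ge1$. In particular, the best common factor is $4/3$. We also show that the factor-two bound on the cost of perfect perceptual quality fails for layered codes.

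## 1 Introduction

A compressed file is often read by receivers with different needs. Some want low distortion, some want realistic outputs, and some can afford only part of the file. The rate-distortion-perception function of Blau & Michaeli [2] describes what each receiver could obtain from an encoder designed for it alone. Zhang et al. [1] asked how much is lost when they all share one encoder. They showed that asymptotically nothing is lost for a scalar Gaussian source under MSE and Wasserstein-2 losses, even when bits are sent in two stages.

For general sources, the known guarantees are uneven. At a fixed rate, one encoder meets every perception constraint within a factor of two in MSE, in any dimension [1]. Across rates, the guarantees are additive and of the order of one bit *per dimension* [1, 4, 5]. These say little about perceptual compression, which operates on high-dimensional data at low rates. At 0.1 bit per coordinate, a half-bit penalty permits a sixfold increase in file size. Can one bitstream remain competitive at every rate and every perception level with no additional bits?

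We answer this for MSE distortion and arbitrary finite-variance sources in $\mathbb R^m$. Theorem 1 gives a single nested family of representations that is within a factor $29/15$ of $D(R)$ at all rates. The same family achieves perfect perceptual quality within a factor $3$ of $D(R)$. It is therefore within a factor $3$ in distortion of the whole rate-distortion-perception surface, for every perception measure at once.

We then ask how small such factors can be. Theorem 2 gives the exact worst-case tradeoff for two stages under MSE alone, with scalar three-letter sources as the extremal examples. Theorem 3 uses the same sources to show that layering and perfect perceptual quality together can cost more than a factor of two. Converted into rate penalties, our upper bounds also improve classical per-dimension constants, even for scalar sources.

Posterior sampling is normally a decoding method for realistic outputs. Our constructions use it inside the encoder. A posterior sample has the law of the source, so it can be passed to an optimal encoder of lower rate. This adds distortion, but it also saves rate, and we show that the saving pays for much of the added distortion.

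## 2 Related Works

Successive refinement was introduced by Koshelev [6] and Equitz & Cover [3], and Rimoldi [7] found its rate region. Exact refinability can fail, as shown by a ternary example under absolute error [3] and by Gaussian mixtures under MSE [8]. Lastras & Berger [4] proved that under MSE the rate loss can be held to half a bit per sample at every stage. For two stages, Feng & Effros [5] reduced this to about $0.38$ bit. They also bounded the first-stage loss by $1.161$ bits when the second stage is exactly optimal. These two papers and Theorem 9 of [1], which adapts [4] to perception constraints, are the closest earlier results.

At a fixed rate, the distortion-perception region of a given representation was characterized in [1, 9]. Yan et al. [10] studied perfect perceptual quality at twice the distortion of a classical encoder. Exact universality can fail for Gaussian vectors [11, 12], and Wang et al. [13] give dimension-free approximation guarantees for those sources at a fixed rate. Yang et al. [14] characterize the two-stage region for finite alphabets under sequence-level perfect perception.

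Constant-factor guarantees at every resolution are known for hierarchical clustering [15, 16, 17], where the budget is the number of clusters. From that literature we borrow fine-to-coarse nesting and the use of geometric scales with a random offset. Combining two conditionally independent descriptions is also an existing device [1, 4].

## 3 Nested Rate-Distortion-Perception Representations

Throughout, a *source* is a random vector $X\in\mathbb R^m$ with $\sigma_X^2=\mathbb E\|X-\mathbb EX\|^2<\infty$. Rates are in nats unless bits are specified. Let

$$D(R)=\min\{\mathbb E\|X-Y\|^2: I(X;Y)\le R\},$$

and let $R(D)$ be the corresponding rate-distortion function. A perception measure is a nonnegative function $d(\cdot,\cdot)$ of two distributions that vanishes when they coincide. The function $R(D,P)$ is the infimum of $I(X;\hat X)$ subject to $\mathbb E\|X-\hat X\|^2\le D$ and $d(p_X,p_{\hat X})\le P$.

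A *representation* $Z$ is a random variable in a standard Borel space, jointly distributed with $X$. Write

$$\operatorname{mmse}(Z)=\mathbb E\|X-\mathbb E[X|Z]\|^2,$$

$$\operatorname{pmse}(Z)=\min\{\mathbb E\|X-\hat X\|^2: X\leftrightarrow Z\leftrightarrow\hat X,\ p_{\hat X}=p_X\}.$$

The second quantity is the least distortion at perfect perceptual quality. It equals $\operatorname{mmse}(Z)+W_2^2(p_{\mathbb E[X|Z]},p_X)$ and is attained by an optimal coupling [1, 9].

**Definition 1 (Nested representations).** An ordered family of representations is *nested* if each member is a function of every later member.

Nested representations describe the prefixes of a layered bitstream, as Section 3.3 makes precise.

### 3.1 Universality Across All Rates

**Theorem 1.** *Every source has a nested family of representations $(Z_R)_{R\ge0}$ such that, for all $R\ge0$,*

$$I(X;Z_R)\le R,\qquad \operatorname{mmse}(Z_R)\le\tfrac{29}{15}D(R),\qquad \operatorname{pmse}(Z_R)\le3D(R).$$

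The family does not depend on a perception measure. If $R(D,P)\le R$ under any such measure, then $D(R)\le D$. Hence $Z_R$ meets the constraint $(3D,P)$, and even $(3D,0)$. For pure MSE decoding, the loss is below $2.87$ dB at every rate.

### 3.2 The Exact Two-Stage Tradeoff

Call a pair $(\epsilon_1,\epsilon_2)\in[0,\infty)^2$ *attainable* for a source if, for all $0\le R_1<R_2$, there are nested $Z_1,Z_2$ with

$$I(X;Z_i)\le R_i,\qquad \operatorname{mmse}(Z_i)\le(1+\epsilon_i)D(R_i),\qquad i=1,2.$$

Here $R_2$ is the total rate of both stages.

**Theorem 2.** *A pair $(\epsilon_1,\epsilon_2)$ is attainable for every source in every dimension if and only if*

$$\epsilon_1+2\sqrt{\epsilon_1\epsilon_2}\ge1.\tag{1}$$

*If (1) fails, the pair is unattainable for some scalar source taking three values.*

Three cases are of particular interest.

- Both stages can always be kept within a factor $4/3$, about $1.25$ dB, and no smaller common factor works.
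- If the second stage must be exactly optimal, the sharp factor for the first is $2$.
- If the first stage must be exactly optimal, no finite factor for the second works for all sources.

Thus freezing an optimal low-rate encoder and refining it can be arbitrarily costly in relative MSE. Extracting a base layer from an optimal high-rate representation costs at most a factor of two.

At a single rate, perfect perceptual quality is always available at distortion $2D(R)$ [1, 2]. This does not extend to two rates.

**Theorem 3.** *For every $c<30/13$, there are a scalar three-valued source and rates $R_1<R_2$ for which no nested $Z_1,Z_2$ satisfy $I(X;Z_i)\le R_i$ and $\operatorname{pmse}(Z_i)\le cD(R_i)$ for both $i=1,2$.*

### 3.3 Rate Penalties and Operational Meaning

A distortion factor $c$ can always be removed by spending $\frac m2\log_2c$ additional bits. This gives the following bounds.

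**Corollary 1.** *For every source, the following hold, with penalties in bits.*

*(a) One nested family achieves every MSE $D>0$ at rate at most $R(D)+0.476\,m$. The same family meets every constraint $(D,P)$ with $D>0$, under any perception measure, at rate at most $R(D,P)+0.793\,m$.*

*(b) Any two MSE targets $D_1>D_2>0$ can be met by nested representations with rate loss at most $0.208\,m$ at each stage. They can also be met with loss at most $m/2$ at the first stage and none at the second.*

For $m=1$, the constants $0.476$, $0.208$ and $1/2$ improve the constants $1/2$, $0.38$ and $1.161$ of [4, 5], respectively.

**Proposition 1.** *Let $Z_1,\dots,Z_K$ be nested, with $I(X;Z_k)\le R_k$ bits. For $n$ i.i.d. source samples, there is a $K$-layer code with shared randomness whose first $k$ layers have expected length at most*

$$nR_k+k\big(\log_2(nR_k+1)+5\big)$$

*bits and deliver $Z_k^n$, with $(X^n,Z_k^n)\sim p_{X,Z_k}^{\otimes n}$.*

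For fixed $K$, the overhead per sample vanishes as $n\to\infty$. Decoding each sample separately attains $\operatorname{mmse}(Z_k)$, or attains $\operatorname{pmse}(Z_k)$ with $p_{\hat X^n}=p_{X^n}$ exactly. Conversely, every two-stage block code yields nested single-letter representations with no larger rates or distortions [1, proof of Theorem 7]. Our lower bounds therefore hold at every blocklength.

## 4 Discussion

**Limitations.** We have not determined the best constants in Theorem 1. The best MSE factor lies in $[4/3,\,29/15]$, and the best perfect-perception factor lies in $[30/13,\,3]$. The proofs use the orthogonality of conditional expectations and are specific to squared error. The construction uses optimal test channels and exact posterior sampling, and we make no claim about its computational cost.

## 5 Conclusion

Under MSE, a single nested family of representations serves all rates and all perception constraints of a finite-variance source, with no rate loss and a distortion factor independent of the dimension. For two stages under MSE alone, the worst-case cost is now known exactly. Its asymmetry suggests designing layered codes from the finest layer downward.

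## Appendix A: Theoretical Results

### A.1 Re-encoding a Posterior Sample

We use two standard facts.

*Compactness.* Mutual information and expected squared error are lower semicontinuous under weak convergence of joint laws, and bounded second moments give tightness. Hence the minima defining $D(R)$, $R(D)$ and

$$L(s)=\min_Y\{I(X;Y)+s\,\mathbb E\|X-Y\|^2\},\qquad s>0,$$

are attained.

*Time sharing.* Suppose a variable independent of $X$ selects a representation and is included in it. Then rate and mmse are averaged, and pmse is at most its average. In particular, $D(R)$ is convex, and so is continuous on $(0,\infty)$.

Now consider a Markov chain

$$X'\leftrightarrow Z\leftrightarrow X\leftrightarrow Y,\qquad p_{X',Z}=p_{X,Z},\tag{2}$$

where $Y\in\mathbb R^m$ is square integrable and $I(X;Z)$ and $I(X;Y)$ are finite. Viewed from $X$, the variables $Z$ and $Y$ are conditionally independent descriptions. Viewed from $X'$, which also has the source law, $Y$ is obtained by encoding to $Z$, sampling the posterior and encoding again.

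Put $\bar X=\mathbb E[X|Z,Y]$ and $J=I(X;Y|Z)$. Define $\delta,a,b\ge0$ by

$$\delta=\mathbb E\|X-\bar X\|^2,\qquad a^2=\mathbb E\|\bar X-\mathbb E[X|Z]\|^2,\qquad b^2=\mathbb E\|\bar X-Y\|^2.$$

**Lemma 1.** *Under (2),*

$$\operatorname{mmse}(Z)=\delta+a^2,\qquad \mathbb E\|X-Y\|^2=\delta+b^2,\qquad I(X;Z,Y)=I(X;Z)+J,$$

$$I(X';Y)\le I(X;Y)-J,\qquad \mathbb E\|X'-Y\|^2\le\delta+a^2+(a+b)^2.$$

*Proof.* The three identities follow from orthogonality and the chain rule. By data processing,

$$I(X';Y)\le I(Z;Y)=I(X,Z;Y)-J=I(X;Y)-J.$$

Given $Z$, the variable $X'$ is independent of $Y$ and has mean $\mathbb E[X|Z]$. Therefore

$$\mathbb E\|X'-Y\|^2=\operatorname{mmse}(Z)+\mathbb E\|\mathbb E[X|Z]-Y\|^2.$$

The last term is at most $(a+b)^2$ by the triangle inequality in $L^2$. ∎

The next lemma uses the saved rate $J$ to pay for the added distortion.

**Lemma 2.** *Assume (2). Let $0<\lambda<t$ and $\lambda'>0$ satisfy $\frac1\lambda\ge\frac1{\lambda'}+\frac1{t-\lambda}$, and put*

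$$G=I(X;Z)+t\operatorname{mmse}(Z)-L(t).$$

*Then*

$$I(X';Y)+\lambda\,\mathbb E\|X'-Y\|^2\le I(X;Y)+\lambda'\,\mathbb E\|X-Y\|^2+G.$$

*Proof.* Using $\bar X$ in the definition of $L(t)$ gives $L(t)\le I(X;Z)+J+t\delta$. Equivalently, $J\ge ta^2-G$. By Cauchy–Schwarz,

$$(a+b)^2\le\Big(\frac1{t-\lambda}+\frac1{\lambda'}\Big)\big((t-\lambda)a^2+\lambda'b^2\big),$$

so $\lambda(a+b)^2\le(t-\lambda)a^2+\lambda'b^2$. By Lemma 1, the left side of the claim is at most

$$I(X;Y)+G-ta^2+\lambda\delta+\lambda a^2+(t-\lambda)a^2+\lambda'b^2.$$

The terms in $a^2$ cancel. Since $\lambda\le\lambda'$, the claim follows. ∎

### A.2 Universality Across All Rates

*Proof of Theorem 1.* For a representation $V$, write

$$M(V)=\max\{\tfrac{15}{29}\operatorname{mmse}(V),\ \tfrac13\operatorname{pmse}(V)\}.$$

We seek a nested family with $I(X;Z_R)\le R$ and $M(Z_R)\le D(R)$.

**Step 1: An integral representation of $L$.** For each slope $s>0$, choose a joint law $p^s_{X,Y}$ attaining $L(s)$. Let $r(s)$ be its rate and $\Delta(s)$ its distortion. The sets of minimizers are compact and have closed graph in $s$, so these laws and their disintegrations can be chosen measurably in $s$. Under $p^s$ we have $Y=\mathbb E[X|Y]$, since otherwise the conditional mean would be a strictly better reconstruction.

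The function $L$ is concave and nondecreasing, with $0\le L(s)\le s\sigma_X^2$. Its right derivative therefore equals $\nu((s,\infty])$ for a finite measure $\nu$ on $(0,\infty]$, and

$$L(s)=\int\min(s,x)\,\nu(dx).\tag{3}$$

The line $t\mapsto r(s)+t\Delta(s)$ lies above $L$ and touches it at $s$. Hence, for all but countably many $s$,

$$\Delta(s)=\int\mathbf 1\{x>s\}\,\nu(dx),\qquad r(s)=\int_{(0,s]}x\,\nu(dx).\tag{4}$$

For such $s$ and every $t\ge s$, it follows that

$$r(s)+t\Delta(s)-L(t)=\int(t-x)_+\mathbf 1\{x>s\}\,\nu(dx).\tag{5}$$

**Step 2: The cascade.** Fix $\Lambda>0$. Let $U$ be uniform on $[0,1)$ and independent of $X$, and set

$$s_k=\tfrac34\Lambda e^{U-k+1},\qquad k\ge1.$$

Given $U$, form the Markov chain

$$X=X_0\to Y_1\to X_1\to Y_2\to X_2\to\cdots,$$

where $Y_k$ is drawn from $p^{s_k}_{Y|X}(\cdot|X_{k-1})$ and $X_k$ is drawn from $p^{s_k}_{X|Y}(\cdot|Y_k)$. Conditionally on $U$, both $(X_{k-1},Y_k)$ and $(X_k,Y_k)$ have law $p^{s_k}$.

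For $\theta\in(0,\Lambda]$, let $n=n(\theta,U)\ge1$ be the unique index for which

$$\xi:=s_n/\theta\in[\tfrac34,\tfrac34e).$$

Then $\ln(4\xi/3)$ is uniform on $[0,1)$. Define

$$V_\theta=(U,Y_n,Y_{n+1},\dots).$$

These representations are nested in $\theta$, and $I(X;V_\theta)=I(X;Y_n|U)$.

Put $E_\theta=\mathbb E\|X-Y_n\|^2$. A fresh sample from $p^{s_n}_{X|Y}(\cdot|Y_n)$ has law $p_X$ and conditional mean $Y_n$. Consequently,

$$\operatorname{mmse}(V_\theta)\le E_\theta,\qquad \operatorname{pmse}(V_\theta)\le E_\theta+\mathbb E\Delta(s_n).\tag{6}$$

**Step 3: The main estimate.** We prove that

$$I(X;V_\theta)+\theta M(V_\theta)\le L(\theta),\qquad 0<\theta\le\Lambda.\tag{7}$$

For $j\ge1$, let $S_j=\frac34e^j$ and $\tau_j=S_j+\sqrt{S_j}$. Then

$$\sum_{j\ge1}\frac1{\tau_j-3/4}<\frac35.\tag{8}$$

Indeed, the first five terms are below $0.3682$, $0.1400$, $0.0550$, $0.0215$ and $0.0083$. The remaining terms sum to less than $\sum_{j\ge6}1/S_j<0.0053$.

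Fix $\kappa\in(0,\frac34]$ and define $\kappa_*$ by $1/\kappa_*=1/\kappa+3/5$. Set

$$\lambda_0=\kappa\theta,\qquad \frac1{\lambda_j}=\frac1{\lambda_{j-1}}+\frac1{\theta(\tau_j-3/4)},\qquad t_j=\theta\max(\xi e^j,\tau_j).$$

By (8), $\kappa_*\theta\le\lambda_j\le\frac34\theta$. Hence $t_j-\lambda_j\ge\theta(\tau_j-\frac34)$, so the triple $(\lambda,\lambda',t)=(\lambda_j,\lambda_{j-1},t_j)$ satisfies the hypothesis of Lemma 2.

Condition on $U=u$. For $j=1,\dots,n-1$, apply Lemma 2 with this triple to the chain

$$X_{n-j-1}\leftrightarrow Y_{n-j}\leftrightarrow X_{n-j}\leftrightarrow Y_n.$$

The inequalities telescope. Since $\lambda_{n-1}\ge\kappa_*\theta$, they give

$$I(X;Y_n|U=u)+\kappa_*\theta\,\mathbb E[\|X-Y_n\|^2\mid U=u]\le r(s_n)+\kappa\theta\Delta(s_n)+\sum_{j=1}^{n-1}G_j,$$

where $G_j=r(s_{n-j})+t_j\Delta(s_{n-j})-L(t_j)$. Because $s_{n-j}=\theta\xi e^j$, equation (5) shows that, for almost every $u$,

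$$G_j=\int(\theta\tau_j-x)_+\mathbf 1\{x>\theta\xi e^j\}\,\nu(dx).$$

Add $(\frac34-\kappa)\theta\Delta(s_n)$ to both sides, extend the sum of these nonnegative integrals to all $j\ge1$, and average over $U$. Using (4), we obtain

$$I(X;V_\theta)+\kappa_*\theta E_\theta+(\tfrac34-\kappa)\theta\,\mathbb E\Delta(s_n)\le\int\theta\,\varphi(x/\theta)\,\nu(dx),\tag{9}$$

where $\varphi(\infty)=\frac34$ and

$$\varphi(y)=y\Pr(\xi\ge y)+\tfrac34\Pr(\xi<y)+\sum_{j\ge1}(\tau_j-y)_+\Pr(\xi e^j<y).$$

We check that $\varphi(y)\le\min(y,1)$ in three ranges.

- If $y\le\frac34$, then $\varphi(y)=y$.

- If $y=\frac34w$ with $1<w\le e$, the sum vanishes and $\varphi(y)=\frac34(1+h(w))$, where $h(w)=(w-1)(1-\ln w)$. Since $h(w)\le w-1$, we have $\varphi(y)\le y$. The derivative $h'(w)=1/w-\ln w$ is decreasing, with $0<h'(1.75)<0.012$ and $h'(1.8)<0$. Also $h(1.75)<0.3303$. Thus $\max h<0.331<\frac13$, and $\varphi(y)\le1$.

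- If $y>S_1$, the first two terms total $\frac34$. The $j$th term of the sum vanishes outside $(S_j,\tau_j)$. These intervals are disjoint, since $\tau_j<2S_j<S_{j+1}$. On the $j$th interval, the term equals
$$(\tau_j-y)\ln\frac y{S_j}\le\frac{(\tau_j-y)(y-S_j)}{S_j}\le\frac{(\tau_j-S_j)^2}{4S_j}=\frac14.$$
Hence $\varphi(y)\le1<y$.

By (3), the right side of (9) is therefore at most $L(\theta)$. The choice $\kappa=\frac34$ gives $\kappa_*=\frac{15}{29}$. The choice $\kappa=\frac5{12}$ gives $\kappa_*=\frac34-\kappa=\frac13$. The representation $V_\theta$ does not depend on $\kappa$, so these two choices and (6) prove (7).

**Step 4: Finitely many prescribed rates.** Fix $0\le R_1<\dots<R_K$ and $\varepsilon>0$, and take $\Lambda>R_K/\varepsilon$. Abbreviate $I_\theta=I(X;V_\theta)$ and $M_\theta=M(V_\theta)$. By (7),

$$I_\theta+\theta M_\theta\le R+\theta D(R)\qquad\text{for all }R\ge0,\ \theta\in(0,\Lambda].\tag{10}$$

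We claim that, for $R\le R_K$, the point $(R+\varepsilon,D(R)+\varepsilon)$ belongs to the open convex set

$$\operatorname{conv}\{(I_\theta,M_\theta):0<\theta\le\Lambda\}+(0,\infty)^2.$$

Otherwise, separation gives $w_1,w_2\ge0$, not both zero, such that

$$w_1(I_\theta-R-\varepsilon)+w_2(M_\theta-D(R)-\varepsilon)\ge0\qquad\text{for all }\theta\in(0,\Lambda].$$

Each case is impossible.

- If $w_2=0$, the inequality fails for small $\theta$, since $I_\theta\le\theta\sigma_X^2$.
- If $0<w_2\le\Lambda w_1$, it contradicts (10) at $\theta=w_2/w_1$.
- If $w_2>\Lambda w_1$, take $\theta=\Lambda$. By (10), the left side is at most $(w_2-\Lambda w_1)(M_\Lambda-D(R)-\varepsilon)$. This is negative, because (10) also gives $M_\Lambda\le D(R)+R/\Lambda$.

Thus the convex hull of finitely many points $(I_\theta,M_\theta)$ contains, for every $i$, a point coordinatewise below $(R_i+\varepsilon,D(R_i)+\varepsilon)$. List the vertices of its Pareto boundary in order of strictly increasing rate, with parameters $\theta_1,\dots,\theta_N$. Since $I_\theta$ is nondecreasing, $\theta_1<\dots<\theta_N$.

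Let $U'$ be a new independent uniform variable on $[0,1)$, and define

$$W_y=\big(U',V_{\theta_{\lfloor y+U'\rfloor}}\big),\qquad y\in[1,N].$$

This family is nested. Its rate interpolates linearly between the vertices, and $M(W_y)$ is at most the corresponding interpolated value. Let $y_i$ be the largest $y$ with $I(X;W_y)\le R_i+\varepsilon$. Then $W_{y_1},\dots,W_{y_K}$ are nested and satisfy

$$I(X;W_{y_i})\le R_i+\varepsilon,\qquad M(W_{y_i})\le D(R_i)+\varepsilon.$$

**Step 5: Passage to all rates.** Enumerate the positive rationals. Apply Step 4 to the first $K$ of them, with $\varepsilon=1/K$. For each of these rates $\rho$, let $A_\rho$ and $B_\rho$ attain the mmse and pmse of its representation, using independent decoder randomness. Set $A_\rho=B_\rho=0$ for the other rationals. By nesting, for any fixed finite set $Q$ of positive rationals and all large $K$,

$$I\big(X;(A_\rho,B_\rho)_{\rho\in Q}\big)\le\max Q+1/K.$$

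Every coordinate has second moment bounded uniformly in $K$. The joint laws of $(X,(A_\rho,B_\rho)_\rho)$ are therefore tight on the countable product space. In a subsequential weak limit,

$$\mathbb E\|X-A_\rho\|^2\le\tfrac{29}{15}D(\rho),\qquad \mathbb E\|X-B_\rho\|^2\le3D(\rho),\qquad p_{B_\rho}=p_X,$$

and the information bound holds without the term $1/K$.

Define $Z_R=(A_\rho,B_\rho)_{\rho<R}$. This family is nested. Mutual information with a countable collection is the supremum over its finite subcollections, so $I(X;Z_R)\le R$. For $R>0$, continuity gives

$$M(Z_R)\le\inf_{\rho<R}D(\rho)=D(R).$$

Finally, $Z_0$ is constant, with mmse equal to $D(0)$ and pmse equal to $2D(0)$. ∎

### A.3 Two-Stage Achievability

*Proof of sufficiency in Theorem 2.* Assume (1), which implies $\epsilon_1>0$. Write $D_i=D(R_i)$. Let $Y$ attain $D_1$ and let $Z$ attain $D_2$, coupled as in (2). Lemma 1 gives

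$$D_1=\delta+b^2,\qquad D_2=\delta+a^2.$$

If $D_1=D_2$, use $Y$ at both stages. Otherwise $r_2:=I(X;Z)>R_1\ge r_1:=I(X;Y)$. Set

$$q=\frac J{J+r_2-r_1}\in[0,1),\qquad\text{so that}\qquad(1-q)J=q(r_2-r_1).$$

We describe two nested schemes. In each, the time-sharing coin is included in both stages.

*Scheme A.* The first stage is $Y$, with rate $r_1$ and distortion $D_1$. The second stage is $Y$ with probability $q$ and $(Y,Z)$ otherwise. Its rate is

$$qr_1+(1-q)(r_2+J)=r_2,$$

and its distortion is at most $\delta+qb^2$.

*Scheme B.* Regard $X'$ as the source. The second stage is $(Z,Y)$. Since $X'\leftrightarrow Z\leftrightarrow Y$, it has rate $r_2$ and distortion $D_2$. The first stage is $Z$ with probability $q$ and $Y$ otherwise. By Lemma 1, its rate is at most

$$qr_2+(1-q)(r_1-J)=r_1,$$

and its distortion is at most

$$\delta+a^2+(1-q)(a+b)^2=D_1+2a(a+b)-q(a+b)^2.$$

If $a=0$, Scheme B is optimal at both stages. If $qb^2\le a^2$, Scheme A is. In the remaining case, let $\rho=qb^2/a^2>1$. The second-stage excess distortion of Scheme A is at most

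$$(\rho-1)a^2\le(\rho-1)D_2.$$

The first-stage excess distortion of Scheme B is at most

$$\max_z\,(2az-qz^2)=\frac{a^2}q=\frac{b^2}\rho\le\frac{D_1}\rho.$$

Use Scheme B with probability $\pi=\min(1,\epsilon_1\rho)$ and Scheme A otherwise. The relative excess at the first stage is at most $\epsilon_1$. At the second stage it is zero if $\pi=1$. If $\pi<1$, then $\epsilon_1<1$, and the relative excess is at most

$$(1-\epsilon_1\rho)(\rho-1)\le\frac{(1-\epsilon_1)^2}{4\epsilon_1}\le\epsilon_2.\qquad∎$$

### A.4 Lower Bounds

Fix $0<\alpha<1$ and $\alpha^2<q\le\alpha$. For small $\eta>0$, consider the source

$$\Pr(X=-\alpha)=\eta^{1-q},\qquad\Pr(X=0)=\eta,\qquad\Pr(X=1)=1-\eta-\eta^{1-q}.$$

The rare letter $0$ can be merged with either neighbor. Merging it with $1$ saves more rate, while merging it with $-\alpha$ causes less distortion. Nesting forces a compromise between the two.

Let $R_1=H(\mathbf 1\{X=-\alpha\})$ and $R_2=H(\mathbf 1\{X=1\})$ be the rates of the two mergers. For small $\eta$ we have $R_1<R_2$, and

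$$D(R_1)\le\eta,\qquad D(R_2)\le\alpha^2\eta.\tag{11}$$

Put $\ell=\ln(1/\eta)$. Keeping only the contribution of the letter $0$ to each conditional entropy gives

$$H(X)-R_1\ge(1-o(1))\eta\ell,\qquad H(X)-R_2\ge q\eta\ell.\tag{12}$$

All asymptotic notation here refers to $\eta\to0$.

For $\beta\ge1$, define a cost $c_\beta(x,t)$ on $\{-\alpha,0,1\}^2$ by

$$c_\beta(0,-\alpha)=\alpha^2,\qquad c_\beta(0,1)=1,\qquad c_\beta(-\alpha,1)=\beta,\qquad c_\beta(1,-\alpha)=q\beta,$$

and set it to zero elsewhere.

**Lemma 3.** *Assume $B:=\alpha^2+(1-q)\beta-1\ge0$. Suppose that, for each small $\eta$, variables $T_1,T_2\in\{-\alpha,0,1\}$ satisfy*

$$I(X;T_1)\le R_1,\qquad I(X;T_1,T_2)\le R_2,\qquad\Pr(T_i\ne X)=O(\eta).$$

*Then there is $\pi=\pi(\eta)\in[0,1]$ such that*

$$\frac{\mathbb Ec_\beta(X,T_1)}\eta\ge1+\pi B-o(1),\qquad\frac{\mathbb Ec_\beta(X,T_2)}{\alpha^2\eta}\ge1+(1-\pi)\Big(\frac q{\alpha^2}-1\Big)-o(1).$$

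*Proof.* On the event $\{T_1=1,\ T_2=-\alpha\}$, reset $T_2$ to $0$. This event has probability $O(\eta)$, because at least one $T_i$ differs from $X$ on it. The change therefore preserves the hypotheses, and it does not increase the cost. Now define

$$u_i=\Pr(T_i=-\alpha\mid X=0),\qquad v_i=\Pr(T_i=1\mid X=0),$$

$$f_i=\frac{\Pr(X=-\alpha,T_i=1)+q\Pr(X=1,T_i=-\alpha)}\eta,$$

and put $\pi=u_2$. Then

$$\mathbb Ec_\beta(X,T_i)=\eta(\alpha^2u_i+v_i+\beta f_i),\qquad u_1+v_1\le1,\qquad\pi+v_1\le1.$$

The last inequality holds because of the reset.

We bound $H(X|T_i)$ by the cross-entropy $\mathbb E[-\ln Q(X|T_i)]$ for the following kernel $Q$.

- $Q(\cdot|1)$ gives mass $\eta$ to each letter other than $1$.
- $Q(\cdot|-\alpha)$ gives mass $\eta^q$ to each letter other than $-\alpha$.
- $Q(\cdot|0)$ is uniform.

The event $T_i=0$ has probability $O(\eta)$ and so contributes $O(\eta)$. The event $T_i=X\ne0$ contributes at most

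$$-\ln(1-2\eta)-\eta^{1-q}\ln(1-2\eta^q)=O(\eta).$$

Adding the remaining terms gives

$$H(X|T_i)\le\eta\ell\,(qu_i+v_i+f_i)+O(\eta).$$

Since $H(X|T_i)\ge H(X)-R_i$, equation (12) yields

$$qu_1+v_1+f_1\ge1-o(1),\qquad q\pi+v_2+f_2\ge q-o(1).$$

For the second stage, $\beta\ge1$ gives

$$\alpha^2\pi+v_2+\beta f_2\ge\alpha^2\pi+q(1-\pi)-o(1),$$

which is the second claim. For the first stage,

$$\begin{aligned}\alpha^2u_1+v_1+\beta f_1&\ge v_1+\beta(1-v_1)-(\beta q-\alpha^2)u_1-o(1)\\&\ge1+(1-v_1)B-o(1)\\&\ge1+\pi B-o(1).\end{aligned}$$

The middle step uses $\beta q>\alpha^2$ and $u_1\le1-v_1$. ∎

*Proof of necessity in Theorem 2.* Suppose $(\epsilon_1,\epsilon_2)$ is attainable for every scalar three-valued source. Given $\rho>1$, choose $\alpha\in(0,1)$ with $\alpha(1+\alpha)=1/\rho$, and set

$$q=\frac\alpha{1+\alpha}=\rho\alpha^2,\qquad\beta=(1+\alpha)^2.$$

Then $\alpha^2<q<\alpha$ and $B=1/\rho$. Let $Z_1,Z_2$ be the promised representations for the source and rates above, and let $Y_i=\mathbb E[X|Z_i]$. By (11), $\operatorname{mmse}(Z_i)=O(\eta)$.

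Fix $\gamma\in(0,\frac12)$. For $t\in\{-\alpha,1\}$, set $T_i=t$ if $|Y_i-t|\le\gamma\alpha$. In all other cases set $T_i=0$. Nesting gives the information constraints of Lemma 3. If $X\ne0$ and $T_i\ne X$, then $|X-Y_i|>\gamma\alpha$. Hence

$$\Pr(T_i\ne X)\le\eta+\frac{\operatorname{mmse}(Z_i)}{(\gamma\alpha)^2}=O(\eta).$$

Distinct letters are at least $\alpha$ apart, so $|X-Y_i|\ge(1-\gamma)|X-T_i|$ whenever $T_i\ne0$. Therefore

$$\operatorname{mmse}(Z_i)\ge(1-\gamma)^2\,\mathbb Ec_\beta(X,T_i).$$

Apply Lemma 3 and (11). Let $\eta\to0$ and then $\gamma\to0$, along subsequences on which $\pi$ converges. We obtain $\pi\in[0,1]$ with $\epsilon_1\ge\pi/\rho$ and $\epsilon_2\ge(1-\pi)(\rho-1)$. Consequently,

$$\epsilon_2\ge(1-\epsilon_1\rho)(\rho-1)\qquad\text{for every }\rho>1.$$

This is impossible if $\epsilon_1=0$. If $0<\epsilon_1<1$, the choice $\rho=(1+\epsilon_1)/(2\epsilon_1)$ gives $4\epsilon_1\epsilon_2\ge(1-\epsilon_1)^2$, which is (1). If $\epsilon_1\ge1$, then (1) holds trivially. ∎

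*Proof of Theorem 3.* Take $\alpha=\frac13$, $q=\frac16$ and $\beta=1+\alpha$. Then $B=\frac29$ and $q/\alpha^2=\frac32$. Suppose that, for every small $\eta$, there are nested $Z_1,Z_2$ with $I(X;Z_i)\le R_i$ and $\operatorname{pmse}(Z_i)\le cD(R_i)$.

Let $T_i$ attain $\operatorname{pmse}(Z_i)$, using independent decoder randomness. These variables have law $p_X$ and distortion $O(\eta)$. Together with nesting, this gives the hypotheses of Lemma 3. Since $\mathbb ET_i^2=\mathbb EX^2$ and $q\le\alpha$,

$$\mathbb E(X-T_i)^2=2\,\mathbb E[T_i(T_i-X)]\ge2\,\mathbb Ec_\beta(X,T_i).$$

Lemma 3 and (11) now give

$$\frac c2\ge\min_{0\le\pi\le1}\max\Big\{1+\frac{2\pi}9,\ 1+\frac{1-\pi}2\Big\}=\frac{15}{13}.\qquad∎$$

### A.5 Rate Penalties and Achievability

*Proof of Corollary 1.* We first recall why

$$R(D/c)\le R(D)+\tfrac m2\ln c\qquad\text{for }c>1,\ D>0.\tag{13}$$

Let $Y$ attain $R(D)$. Put $W=X-Y+N$, where $N\sim\mathcal N\big(0,\frac D{m(c-1)}I_m\big)$ is independent of $(X,Y)$. The Gaussian channel bound gives

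$$I(X;W|Y)\le I(X-Y;W)\le\tfrac m2\ln c.$$

The estimate $Y+(1-1/c)W$ has MSE at most $D/c^2+(c-1)D/c^2=D/c$. This proves (13).

For (a), use the members of the family in Theorem 1 with rates $R(15D/29)$ and $R(D/3)$, and note that $R(D)\le R(D,P)$.

For (b), apply Theorem 2 at rates $R_i=R(D_i/c_i)$, with $(c_1,c_2)=(\frac43,\frac43)$ or $(2,1)$. If this makes $R_1\ge R_2$, use an optimal representation of rate $R_2$ at both stages.

The stated constants follow from $\frac12\log_2\frac{29}{15}<0.476$, $\frac12\log_23<0.793$ and $\frac12\log_2\frac43<0.208$. ∎

*Proof of Proposition 1.* We use the conditional strong functional representation lemma [18]. If $I(A;B|C)=I<\infty$ bits, it realizes $B$ as a function of $(A,C,V)$, with $V$ independent of $(A,C)$ and

$$H(B|C,V)\le I+\log_2(I+1)+4.$$

Apply it successively with $A=X^n$, $B=Z_k^n$ and $C=Z_{k-1}^n$, where $Z_0$ is constant and each layer has a fresh shared seed. A prefix code conditioned on $(C,V)$ adds at most one bit per layer. By nesting, the conditional informations of the first $k$ layers sum to $nI(X;Z_k)\le nR_k$, so each is also at most $nR_k$. Summing the $k$ length bounds proves the claim. ∎
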